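# Checkable Error Ellipsoids for the Particle Filter on Model-Generated Data

Claude

*Autonomous unpublished manuscript*

**Abstract—The covariance matrix of the particle filter error can be estimated from one run by grouping particles by ancestral origin. The known guarantees rest on conditions that the run cannot confirm. We show that the filter can check its own estimate when the observations come from the model. Before each observation, some particles impersonate the true state. An alarm is raised if an impersonator's family outweighs $n$ randomly chosen particles. In expectation, all checks together need no more particle updates than eight filter steps. For multinomial resampling and bounded functions, the probability that there is no alarm and an enlarged covariance ellipsoid misses the conditional mean is asymptotically at most the nominal level. With $m$ particles and $T$ steps, this holds uniformly over all models and proposals when $nT=o(m/\log^2m)$. Under a moment condition, with suitable $n$ and $T$ at most a small power of $m$, the alarm probability and the enlargement both vanish. No alarm based only on the ordinary filter output has both properties.**

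**Index Terms—particle filter, error estimation, confidence ellipsoid, ancestral origin, martingale structure**

## I. Introduction

Liu and Spall [1], building on Chan and Lai [2], estimate the covariance matrix in the central limit theorem for the particle filter (PF) from a single run. In this paper, we show how the same run can check whether that estimate should be believed.

We write the discrete-time state-space model in density form:

$$x_k\sim p_k(\cdot\mid x_{k-1}),\qquad z_k\sim g_k(\cdot\mid x_k),\qquad 1\le k\le T. \tag{1}$$

Here $x_k$ is the true state, $z_k$ is the observation, and $p_1$ is the initial density. The spaces are standard Borel, with σ-finite reference measures.

In [1], the error is decomposed as

$$\hat x_T-x_T=\big(\hat x_T-E[x_T\mid z_{1:T}]\big)+\big(E[x_T\mid z_{1:T}]-x_T\big). \tag{2}$$

The second term treats the true state as a draw from (1), whereas the covariance of the first term is estimated with the observations held fixed. This suggests a question. *Can the randomness of the true state replace the regularity assumptions behind the covariance estimator?*

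Single-run variance estimation is well understood for a fixed, regular model. Consistency is proved in [2] under moment conditions on the weights. Lee and Whiteley [3] give unbiased versions, and Olsson and Douc [4] stabilize the estimator in time. Cérou, Héas and Rousset [5] obtain unbiased estimators of general second-order quantities, with convergence rates. These results do not tell the user whether a run has missed posterior mass.

Chatterjee and Diaconis [6] show that empirical variances can be badly misleading for this reason, even in importance sampling. The diagnostics of [7] and [8] avoid the difficulty, but need an exact posterior sample or a trusted reference algorithm. Elvira, Míguez and Djurić [9] assess a PF online by ranking the real observation among fictitious ones. To our knowledge, no earlier procedure validates the covariance ellipsoid at its nominal level uniformly over state-space models.

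Section II describes the estimator and shows that the ordinary output of a run cannot validate it. Section III gives the check, the theorems and the main proof. Supporting lemmas are proved in the appendix.

## II. Problem Statement

### A. Particle Filter

The proposal $q_k(x_k\mid x_{k-1})$ may depend on $z_{1:k}$, and is positive wherever $p_kg_k$ is. With $m$ particles, step $k$ is as follows.

**Update:** draw $\tilde x_k^j\sim q_k(\cdot\mid x_{k-1}^j)$ independently and set $\tilde x_{1:k}^j=(x_{1:k-1}^j,\tilde x_k^j)$.

**Reweight:** evaluate $\alpha_k=p_kg_k/q_k$ at each particle. Set $\bar\alpha_k=m^{-1}\sum_j\alpha_k^j$ and $w_k^j=\alpha_k^j/(m\bar\alpha_k)$. If $\bar\alpha_k=0$, set $w_k^j=1/m$.

**Resample:** draw the paths $x_{1:k}^j$ independently from the $\tilde x_{1:k}^l$ with probabilities $w_k^l$.

Let $A_{k-1}^j$ be the index of the first-generation ancestor of $\tilde x_{1:k}^j$. Particles with the same origin form a *family*. Family $i$ has weight $W_k^i=\sum_{j:A_{k-1}^j=i}w_k^j$.

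### B. Error and Covariance Estimator

Let $f$ be a function of the path with values in a subset of $\mathbb R^d$ of Euclidean diameter at most 1. Examples are a rescaled bounded state, or bounded features of an unbounded one. Put

$$\mu=E[f(x_{1:T})\mid z_{1:T}],\qquad \hat f=\sum_jw_T^jf(\tilde x_{1:T}^j),$$

$$\hat\Sigma=m\sum_{i=1}^mS^i(S^i)^\top,\qquad S^i=\sum_{j:A_{T-1}^j=i}w_T^j\big(f(\tilde x_{1:T}^j)-\hat f\big). \tag{3}$$

This is the computable form in [1] applied to the centered function $f-\hat f$. It is also the matrix version of [2, (2.9)].

Throughout, $P$ and $E$ refer to the joint law of model (1) and the algorithm. We write $P_z$ and $E_z$ for conditioning on $z_{1:T}$.

### C. Limit Distribution and Its Failure

For a fixed model satisfying the conditions of [2], $\sqrt m(\hat f-\mu)$ is asymptotically normal and $\hat\Sigma$ estimates its covariance. The output of a run cannot reveal whether this approximation applies. The following example is in the spirit of one in [6, Sec. 2].

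**Proposition 1.** *There are two sequences of models, with $T=1$ and $q_1=p_1$, with the following properties.*

1. *In the first, $\alpha_1/p(z_1)\le2$.*
2. *In the second, $P(\hat f=0,\ \hat\Sigma=0,\ \mu=1/2)\to1$.*
3. *Consider any alarm that depends only on $m$, the observation, the particles and their unnormalized weights. If its probability tends to 0 in the first sequence, it also does so in the second.*

*Proof.* Let $x=(s,u)$ be uniform on $\{0,1\}\times\{1,\dots,m^2\}$, and let $f=s$. If $s=0$, let $z$ be uniform on $\{1,\dots,m^2\}$ independently of $u$. If $s=1$, let $z=0$ in the first model and $z=u$ in the second.

Property 1 is immediate, and $\mu=1/2$ in the second model. Couple the second model with the first model conditioned on $z\ne0$, an event of probability $1/2$. The outputs coincide unless some particle equals $(1,z)$, which has probability at most $1/m$. With probability tending to 1, all weight lies on particles with $s=0$. This gives properties 2 and 3. ∎

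## III. A Check for the Estimator of Σ

### A. Computable Form of the Check

Choose an integer $n\ge1$ with $nT\le m$, and put

$$\epsilon=n/m,\qquad \delta=T\epsilon,\qquad b=\lceil1/\delta\rceil,\qquad \ell=\log m,\qquad r=\delta\ell .$$

Before each step $t$, perform $b$ independent *rehearsals* from the resampled particles. For $t=1$, each particle is its own family.

**Impersonate:** choose $J$ uniformly from $\{1,\dots,m\}$. Move particle $J$ by $p_t$, and draw a fictitious observation $z^*$ from its new state by $g_t$.

**Reweight:** move the other particles by $q_t$ and weight all particles, using $z^*$ in place of $z_t$.

**Compare:** draw $n$ indices uniformly with replacement. The rehearsal *fails* if the sum of their weights is smaller than the weight of the family of $J$.

The alarm is raised at the first failure. Rehearsals do not affect the filter.

A rehearsal is one step of the conditional PF of [10], run on a simulated observation. Only the family of $J$ and the $n$ sampled particles need to be computed. By Lemma 2, the expected number of extra particle updates in the whole run is at most $8m$.

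Define

$$Q_m=m(\hat f-\mu)^\top\big(\hat\Sigma+mr^2I\big)^{-1}(\hat f-\mu). \tag{4}$$

The ellipsoid of level $1-\gamma$ consists of the values of $\mu$ with $Q_m\le\chi^2_{d,1-\gamma}$.

**Theorem 1.** *Fix $d$ and $\gamma\in(0,1)$. For each $m$, choose any model, proposal, horizon $T$, function $f$ as in Section II-B, and $n$, subject only to $\delta\log^2m\to0$. Let the observations be generated by the model. Then*

$$\limsup_{m\to\infty}P\big(\text{no alarm and }Q_m>\chi^2_{d,1-\gamma}\big)\le\gamma. \tag{5}$$

*If also $P(\text{alarm})\to0$ and $\lambda_{\min}(\hat\Sigma)/(mr^2)\to\infty$ in probability, then $Q_m\xrightarrow{\rm dist}\chi^2_d$.*

The model may change arbitrarily with $m$, so (5) is uniform over models.

To describe when the alarm stays off, let $Z_k=p(z_{1:k})$, $Z_0=1$, and

$$h_{k,t}(x_{1:k})=\alpha_k\,p(z_{k+1:t}\mid x_k)\,Z_{k-1}/Z_t,\qquad k\le t .$$

In the next theorem, $h_{k,t}$ is evaluated at the true path.

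**Theorem 2.** *In the setting of Theorem 1, $P(\text{alarm})\to0$ whenever*

$$b\sum_{t=1}^TP\Big(\max_{k\le t}h_{k,t}>\frac{n}{T\ell^2}\Big)\to0. \tag{6}$$

*In particular, suppose that $\max_{k\le t\le T}Eh_{k,t}^{1+\tau}$ stays bounded for some $\tau>0$, and that $T=O(m^\kappa)$ with $\kappa<\tau/(8+4\tau)$. Then the choice $n=\lfloor\sqrt m/(T\ell^2)\rfloor$ gives $P(\text{alarm})\to0$ and $mr^2\le1/\log^2m$.*

With this $n$, the matrix added to $\hat\Sigma$ tends to zero. The moment condition is mild: at a fixed horizon, its boundary case $\tau=0$ says that the asymptotic relative variances of the likelihood estimates have finite means over the data.

For example, take $q_k=p_k$ in a fixed linear Gaussian model with nonsingular observation noise and fixed $T$. Given $z_{1:k-1}$, the canonical correlations $\varrho_j$ of $x_k$ and $z_{k:t}$ are constants smaller than 1. Diagonalization gives

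$$\log h_{k,t}=\text{const}+\tfrac12\sum_j\varrho_j(U_j^2-V_j^2),$$

with independent standard normal $U_j,V_j$. Hence the moment condition holds for some $\tau>0$.

### B. Proof

Let $\pi_k$ be the posterior law of $x_{1:k}$ given $z_{1:k}$, and let $\eta_k=\pi_{k-1}\otimes q_k$. Put $L_k=\bar\alpha_1\cdots\bar\alpha_k/Z_k$ and $L_0=1$. We identify sets with their indicators. For a path function $F$, which may depend on the data, define

$$N_t^i(F)=\frac{L_{t-1}}m\sum_{j:A_{t-1}^j=i}F(\tilde x_{1:t}^j),$$

$$\Gamma_t^i(F)=N_t^i(h_{t,t}F)=L_t\sum_{j:A_{t-1}^j=i}w_t^jF(\tilde x_{1:t}^j).$$

Omitting $i$ means summing over families. With $E_q$ denoting continuation of a path by the proposals, define

$$K_{k,t}F=\frac{Z_{k-1}}{Z_{t-1}}E_q[\alpha_k\cdots\alpha_{t-1}F\mid x_{1:k}],$$

$$H_{k,t}F=K_{k,t}(h_{t,t}F)=h_{k,t}\,E[F\mid x_{1:k},z_{1:t}].$$

Then $K_{l,k}K_{k,t}=K_{l,t}$, $\eta_kK_{k,t}=\eta_t$ and $\eta_kH_{k,t}=\pi_t$.

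We use two martingale structures, both derived in Appendix A. For the first, fix the data and let $\mathcal F_k$ record the filter just before the $k$th resampling. Then

$$E_z[N_t^i(F)\mid\mathcal F_k]=N_k^i(K_{k,t}F),\qquad E_zN_t^i(F)=\eta_t(F)/m. \tag{7}$$

For the second, let $\mathcal G_{t-1}$ record $z_{1:t-1}$, the filter through resampling $t-1$, and the rehearsals for steps up to $t$. Let $E_j^*$ denote expectation in a fresh rehearsal with $J=j$. For a nonnegative function $\Phi$ of the past, the new observation and the new particles,

$$E[L_tw_t^j\Phi\mid\mathcal G_{t-1}]=m^{-1}L_{t-1}E_j^*\Phi. \tag{8}$$

In particular, $L_t$ is a $\mathcal G_t$-martingale.

Call a set $G$ of paths of length $t$ *$a$-light* if $H_{k,t}G\le a$ for all $k\le t$. Let $\mathcal P_t$ be the event that all rehearsals for steps up to $t$ pass, and put

$$X_t=\sum_i(W_t^i-\epsilon)^+ .$$

We will show that, with high probability, either the alarm is raised or the posterior is carried by a light set up to mass $o(r)$. Take

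$$a=n\ell^{1/4},\qquad \beta=Ta/m=\delta\ell^{1/4},\qquad \lambda=\delta\ell^{1/2}.$$

**Step 1. Pruning the posterior.** We construct sets $G_t$ that depend only on $z_{1:t}$, with no restriction at time 0. Start with $G=\{x_{1:t}:x_{1:t-1}\in G_{t-1}\}$. For $k=t,t-1,\dots,1$ in turn, let

$$B_{k,t}=\{x_{1:k}:H_{k,t}G>a\}$$

for the current $G$, and delete from $G$ all paths with a prefix in $B_{k,t}$.

Let $G_t$ be the remaining set and $D_t$ the deleted set. Deletions only decrease the functions $H_{k,t}G$, so $G_t$ is $a$-light. Stage $k$ deletes posterior mass at least $a\,\eta_k(B_{k,t})$. Hence

$$\sum_{k\le t}\eta_k(B_{k,t})\le\pi_t(D_t)/a. \tag{9}$$

Put

$$\Delta_t(x_{1:t-1})=P(x_{1:t}\in D_t\mid x_{1:t-1},z_{1:t-1}),\qquad \lambda_t=\pi_{t-1}(\Delta_t).$$

Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $\lambda_1+\dots+\lambda_t\le\lambda$. The event $\{\sigma\ge t\}$ is determined by $z_{1:t-1}$. Thus $\sigma$ is a stopping time of the observations, and

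$$E\pi_\sigma(G_\sigma^c)=E\sum_{t\le\sigma}\lambda_t\le\lambda. \tag{10}$$

Lemma 3 now gives

$$\max_{t\le\sigma}|L_t-1|\xrightarrow{p}0. \tag{11}$$

In particular, $\mathcal L=\{1/2\le L_t\le2\text{ for all }t\le\sigma\}$ has probability tending to 1.

The next two steps prove that

$$P(\mathcal P_T,\ \sigma<T)\to0. \tag{12}$$

Set $c_t=1$ for $t\le\sigma$ and $c_t=0$ for $t>\sigma+1$. If $\sigma<T$, choose $c_{\sigma+1}\in[0,1]$ so that $\sum_tc_t\lambda_t=\lambda$. Each $c_t$ is determined by $z_{1:t-1}$. Consider

$$S=\sum_tc_tN_t(\Delta_t).$$

By (7), $E_zS=\sum_tc_t\lambda_t\le\lambda$, with equality when $\sigma<T$.

**Step 2. If $\sigma<T$, then $S$ is large.** We apply Lemma 1(a) with horizon $\min(\sigma+1,T)$. The functions appearing there are

$$\psi_k=c_k\Delta_k+\sum_{t>k}v_t,\qquad v_t=c_tH_{k,t-1}\Delta_t .$$

Fix the argument $x_{1:k}$ and average over later observations under their marginal law. For $s\ge t>k$, the definition of $h_{k,s-1}$ gives

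$$E[H_{k,s-1}\Delta_s\mid z_{1:t-1}]\le h_{k,t-1}\,P(x_{1:s}\in D_s\mid x_{1:k},z_{1:t-1}).$$

The events $\{x_{1:s}\in D_s\}$, $s\ge t$, are disjoint subsets of $\{x_{1:t-1}\in G_{t-1}\}$. Therefore

$$E\Big[\sum_{s\ge t}v_s\ \Big|\ z_{1:t-1}\Big]\le H_{k,t-1}G_{t-1}\le a .$$

We now use the argument of Garsia's energy inequality [11]. We have $(\sum_tv_t)^2\le2\sum_tv_t\sum_{s\ge t}v_s$. Also, $v_t$ is determined by $z_{1:t-1}$ and $\eta_k$ by $z_{1:k}$. It follows that

$$E\eta_k(\psi_k^2)\le2Ec_k\lambda_k+4aE\sum_{t>k}c_t\lambda_t\le4a\lambda .$$

Lemma 1(a) yields $E[(S-E_zS)^2;\mathcal L]\le8\beta\lambda$. Hence

$$P(\sigma<T,\ \mathcal L,\ S<\lambda/2)\le32\beta/\lambda\to0. \tag{13}$$

**Step 3. If there is no alarm, then $S$ is small.** Let

$$c_t'=c_t\,1_{\mathcal P_t}1\{L_k\ge1/2\text{ for all }k<t\},\qquad S'=\sum_tc_t'N_t(\Delta_t).$$

Then $S'=S$ on $\mathcal P_T\cap\mathcal L$. Since $c_t'$ is $\mathcal G_{t-1}$-measurable, (8) gives

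$$ES'=E\sum_tc_t'\Gamma_t(D_t).$$

Let $M_t$ be the number of pairs $(k,j)$ with $k\le t$ and $\tilde x_{1:k}^j\in B_{k,t}$. Every particle with path in $D_t$ descends from, or is, one of these particles. So at most $M_t$ families contribute to $\Gamma_t(D_t)$, and

$$\begin{aligned}\Gamma_t(D_t)&\le L_t\min(1,\ X_t+\epsilon M_t)\\&\le4L_tX_t+L_t1\{L_t>2,\ X_t\le1/4\}+2\epsilon M_t .\end{aligned}$$

Multiply by $c_t'$, sum over $t$, and take expectations. The first term contributes at most $4/b\le4\delta$, by Lemma 2. The second contributes at most $64\delta$, by Lemma 1(c).

When $c_t'>0$, we have $M_t\le2m\sum_kN_k(B_{k,t})$. By (7) and (9), the third term therefore contributes at most

$$\frac{4n}aE\sum_tc_t\pi_t(D_t)=\frac{4n}aE\sum_tc_t\lambda_t\le\frac{4n\lambda}a .$$

Markov's inequality gives

$$P(S'\ge\lambda/2)\le136\,\delta/\lambda+8n/a\to0 .$$

Together with (13), this proves (12).

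**Step 4. Conclusion.** By (10), (11) and Markov's inequality, there are numbers $u_m\to0$ and sets of data $\mathcal B\subset\{\sigma=T\}$ with $P(\{\sigma=T\}\setminus\mathcal B)\to0$, on which

$$\pi_T(G_T^c)\le\delta\ell^{3/4}=o(r),\qquad P_z\big(\max_{t\le T}|L_t-1|>u_m\big)\le u_m .$$

Lemma 4 applies to every sequence of data chosen from $\mathcal B$. All subsequential limits of $Q_m$ then have the law of $|N(0,\Omega)|^2$ with $0\preceq\Omega\preceq I$. This law is stochastically no larger than $\chi_d^2$. Thus

$$\limsup_m\ \sup_{z\in\mathcal B}P_z(Q_m>\chi^2_{d,1-\gamma})\le\gamma .$$

By (12), $P(\mathcal P_T\setminus\mathcal B)\to0$, and (5) follows.

Under the additional assumptions, $P(\mathcal B)\to1$. After removing from $\mathcal B$ a set of vanishing probability, $\lambda_{\min}(\hat\Sigma)/(mr^2)\to\infty$ in $P_z$-probability, uniformly on $\mathcal B$. In the notation of Lemma 4,

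$$I-CVC=r^2C^2\preceq o_p(1)\,C(\hat\Sigma/m)C=o_p(1).$$

Hence $\Omega=I$ along every subsequence, and $Q_m\xrightarrow{\rm dist}\chi^2_d$. ∎

### C. Discussion

The average over the data in (5) cannot be dropped. Take $T=1$, $q_1=p_1$, binary $x$ and $z$, and $f=x$. Let $P(x=1)=e^{-m}$, $g_1(1\mid1)=1$ and $g_1(1\mid0)=e^{-m}$. Given $z=1$, we have $\mu\to1/2$. Yet with probability tending to 1, every simulated state is 0 and no alarm is raised.

Theorem 1 is asymptotic, and its proof does not give practical constants at finite $m$. It bounds the joint probability of passing and missing. We have not proved coverage conditional on passing when alarms have non-vanishing probability. We also do not know the longest horizon for which the alarm probability and the enlargement can both vanish. Theorem 2 reaches every exponent $\kappa<1/4$ when $\tau$ is large enough.

## IV. Appendix

### A. The Two Martingale Identities

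Identity (7) is the family martingale of [2], which we recall. Given $\mathcal F_{t-1}$, the $m$ draws of a parent and a new state are independent. They are identically distributed if $t\ge2$. Since $L_tw_t^j=m^{-1}L_{t-1}h_{t,t}(\tilde x_{1:t}^j)$, for $t\ge2$ we have

$$E_z[N_t^i(F)\mid\mathcal F_{t-1}]=\Gamma_{t-1}^i\big(E_q[F\mid x_{1:t-1}]\big)=N_{t-1}^i(K_{t-1,t}F).$$

Iteration, with $E_zN_1^i(F)=\eta_1(F)/m$, gives (7). In particular, $EL_t=1$.

For (8), the conditional density of the new observation and particles is $p(z_t\mid z_{1:t-1})\prod_lq_t^l$, where superscripts denote evaluation at a particle. Multiplying by $L_tw_t^j$ gives

$$m^{-1}L_{t-1}\,p_t^jg_t^j\prod_{l\ne j}q_t^l$$

on the set where $p(z_t\mid z_{1:t-1})>0$. This is $m^{-1}L_{t-1}$ times the rehearsal density. The restriction loses no mass almost surely, because $EL_t=EL_{t-1}$.

### B. Lemmas 1–3

Write $\mathcal E_t^R=\{L_k\le R\text{ for all }k<t\}$ and $\mathcal E_t=\mathcal E_t^2$. In this subsection, $a>0$ is arbitrary and $\beta=Ta/m$.

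**Lemma 1.** *Fix the data and $t\le T$.*

*(a) Let $S=\sum_{s\le t}N_s(F_s)$ with $\eta_s$-integrable $F_s\ge0$, and let $\psi_k=\sum_{s=k}^tK_{k,s}F_s$. Then*

$$E_z[(S-E_zS)^2;\mathcal E_t^R]\le\frac Rm\sum_{k\le t}\eta_k(\psi_k^2).$$

*(b) Let $G$ be $a$-light and $Y_k^i=E_z[\Gamma_t^i(G)\mid\mathcal F_k]$, for $k\le t$. Then*

$$E_z[e^{Y_k^i/(8\beta)};\mathcal E_t]\le2,\qquad P_z\big(\Gamma_t(G)\le\pi_t(G)-\tfrac14,\ \mathcal E_t\big)\le e^{-1/(512\beta)}.$$

*(c) We have $E_z[L_t;\ L_t>2,\ X_t\le1/4]\le64\epsilon$.*

*Proof.* (a) By (7), the $k$th martingale increment of $S$ is $N_k(\psi_k)-E_z[N_k(\psi_k)\mid\mathcal F_{k-1}]$. Multiply it by the predictable indicator of $\mathcal E_k^R$. By conditional independence of the draws, its second moment is at most

$$(R/m)E_zN_k(\psi_k^2)=(R/m)\eta_k(\psi_k^2).$$

These increments are orthogonal, and their sum is $S-E_zS$ on $\mathcal E_t^R$.

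(b) Let $Y_k$ be either $Y_k^i$ or $\sum_iY_k^i$. Given $\mathcal F_{k-1}$, on $\mathcal E_k$, it is a sum of independent variables in $[0,2a/m]$ with total mean $Y_{k-1}$. We use $e^x\le1+x+x^2$ for $|x|\le1$. For $|u|\le1/(4\beta)$, this gives

$$E_z[e^{uY_k}\mid\mathcal F_{k-1}]\le\exp\{(u+2\beta u^2/T)Y_{k-1}\}.$$

Iterate backward from $u=\theta$, where $|\theta|\le1/(8\beta)$. While $|u|\le2|\theta|$, each step adds at most $8\beta\theta^2/T\le|\theta|/T$, so that bound persists. Hence

$$E_z[e^{\theta Y_k};\mathcal E_t]\le\exp\{(\theta+8\beta\theta^2)Y_0\}.$$

For one family, $Y_0=\pi_t(G)/m\le a/m\le\beta$, and we take $\theta=1/(8\beta)$. For the total, $Y_0=\pi_t(G)\le1$, and we apply Markov's inequality with $\theta=-1/(64\beta)$.

(c) We use the higher-order form of the identity for two distinct origins in [3]. Now let $Y_k^i=E_z[L_tW_t^i\mid\mathcal F_k]$, and take $\nu$ distinct families. A particle belongs to only one family, so for $k\ge2$,

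$$E_z\Big[\prod_iY_k^i\ \Big|\ \mathcal F_{k-1}\Big]=\frac{m(m-1)\cdots(m-\nu+1)}{m^\nu}\prod_iY_{k-1}^i .$$

The $Y_1^i$ are independent with mean $1/m$. Summing over ordered tuples gives

$$E_z\Big[L_t^\nu\sum_{i_1,\dots,i_\nu\text{ distinct}}W_t^{i_1}\cdots W_t^{i_\nu}\Big]\le1 .$$

Take $\nu=\lceil1/(8\epsilon)\rceil$. If $X_t\le1/4$, then $\sum_i\min(W_t^i,\epsilon)\ge3/4$. The inner sum is then at least $(3/4-(\nu-1)\epsilon)^\nu\ge(5/8)^\nu$. When $L_t>2$, we also have $L_t\le2^{1-\nu}L_t^\nu$. The required expectation is therefore at most $2(4/5)^\nu\le8/\nu\le64\epsilon$. ∎

**Lemma 2.** *We have $\sum_tE[L_tX_t;\mathcal P_t]\le1/b$. The rehearsals up to the alarm need at most $8m$ particle updates in expectation.*

*Proof.* Let $\omega_t$ be the failure probability of one rehearsal for step $t$, given the past. If the family of $J$ receives normalized weight $W$, Markov's inequality bounds the chance of passing by $\epsilon/W$. By (8),

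$$L_{t-1}\omega_t\ge E\Big[L_t\sum_iW_t^i(1-\epsilon/W_t^i)^+\ \Big|\ \mathcal G_{t-1}\Big]=E[L_tX_t\mid\mathcal G_{t-1}].$$

Since $b\omega(1-\omega)^b\le1-(1-\omega)^b$,

$$\begin{aligned}bE[L_tX_t;\mathcal P_t]&\le E\big[L_{t-1}\{1-(1-\omega_t)^b\};\mathcal P_{t-1}\big]\\&=E[L_{t-1};\mathcal P_{t-1}]-E[L_t;\mathcal P_t].\end{aligned}$$

Summing over $t$ proves the first claim.

Next, condition on $J$ lying in a family $\mathcal I$. The rehearsal has density $|\mathcal I|^{-1}\sum_{j\in\mathcal I}\alpha_t^j$ with respect to $dz\prod_lq_t^l$, and each $\alpha_t^j$ integrates to 1. Integrating the bound $\epsilon/W$ shows that it passes with probability at most $n/|\mathcal I|$.

Thus the expected number of rehearsals with $|\mathcal I|>2n$, up to the alarm, is at most 2. Each costs at most $m$ updates. All the others together cost at most $3nbT\le6m$. ∎

**Lemma 3.** *Let $\sigma\le T$ be a stopping time of the observations, and let $G$ be a data-dependent $a$-light set of paths of length $\sigma$. If $\beta\le1$, then for $u>0$,*

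$$P\big(\max_{t\le\sigma}|L_t-1|\ge u\big)\le\big(2E\pi_\sigma(G^c)+4\beta^{1/3}\big)/u .$$

*Proof.* Since $L_\sigma\ge\Gamma_\sigma(G)$,

$$(1-L_\sigma)^+\le\pi_\sigma(G^c)+|\Gamma_\sigma(G)-\pi_\sigma(G)|\,1_{\mathcal E_\sigma^R}+1_{(\mathcal E_\sigma^R)^c}.$$

The middle term has mean at most $\sqrt{R\beta}$, by Lemma 1(a) and $\eta_k((H_{k,\sigma}G)^2)\le a$. The last has mean at most $1/R$, because $L$ is a nonnegative martingale. Take $R=\beta^{-1/3}$. Then use $E|L_\sigma-1|=2E(1-L_\sigma)^+$ and Doob's inequality. ∎

### C. Complement to the Main Proof

**Lemma 4.** *In the setting of Theorem 1, let $a=n\ell^{1/4}$. Fix a sequence of data with $a$-light sets $G$ such that $\pi_T(G^c)=o(r)$ and $\max_{t\le T}|L_t-1|\to0$ in $P_z$-probability. Then there are nonrandom matrices $V\succeq0$ such that, with $C=(V+r^2I)^{-1/2}$,*

$$C(\hat\Sigma/m)C-CVC\xrightarrow{p}0 .$$

*Along any subsequence with $CVC\to\Omega$, we have $C(\hat f-\mu)\xrightarrow{\rm dist}N(0,\Omega)$ and $Q_m\xrightarrow{\rm dist}|N(0,\Omega)|^2$.*

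*Proof.* Put

$$\mu'=\frac{\pi_T(1_Gf)}{\pi_T(G)},\qquad \phi=1_G(f-\mu'),\qquad V=\frac1m\sum_k\eta_k\big(H_{k,T}\phi\,(H_{k,T}\phi)^\top\big).$$

Fix a unit vector $u$, and let $\varphi=ru^\top C\phi$ and $\varphi_k=H_{k,T}\varphi$. Since $\|C\|\le1/r$,

$$|\varphi_k|\le H_{k,T}G\le a,\qquad \eta_k(\varphi_k)=0,$$

$$v:=\frac1m\sum_k\eta_k(\varphi_k^2)=r^2u^\top CVCu\le r^2 .$$

Let $\xi_k^j=m^{-1}L_{k-1}\varphi_k(\tilde x_{1:k}^j)$. Let $U_k\in\mathbb R^m$ have coordinates $N_k^i(\varphi_k)$, with $U_0=0$.

(a) *Sum of squares.* The variable $S=m^{-1}\sum_kN_k(\varphi_k^2)$ has mean $v$. We have $K_{l,k}\varphi_k^2\le aH_{l,T}G\le a^2$. So the functions in Lemma 1(a) satisfy $\psi_l\le\beta a$ and $\eta_l(\psi_l)\le v$, and

$$E_z[(S-v)^2;\mathcal E_T]\le2\beta^2v=o(r^4).$$

Since $|\sum_{k,j}(\xi_k^j)^2-S|\le S\max_k|L_k-1|$,

$$\sum_{k,j}(\xi_k^j)^2=v+o_p(r^2). \tag{14}$$

(b) *Normality.* Let $e_i$ be the coordinate vectors of $\mathbb R^m$. Ordered lexicographically in $(k,j)$, the vectors

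$$\zeta_k^j=\xi_k^je_{A_{k-1}^j}-U_{k-1}/m$$

are martingale differences with sum $U_T$. A bar will denote the sum of coordinates.

Let $Y_k^i$ be as in Lemma 1(b), and set $y=24\beta\ell\to0$. Stop after the first generation with $L_k>2$ or $\max_iY_k^i>y$. By Lemma 1(b), this happens with probability at most $o(1)+2Tm^{-2}=o(1)$.

Every partial sum of the stopped $\zeta_k^j$, or of the stopped $\bar\zeta_k^j$, has mean square at most $2v$. The squared centering terms $\|U_{k-1}/m\|^2$ and $(\bar U_{k-1}/m)^2$, summed over $(k,j)$ until stopping, therefore each have mean at most $2Tv/m=o(r^2)$. By (14) and the triangle inequality,

$$\sum_{k,j}\|\zeta_k^j\|^2=v+o_p(r^2),\qquad \sum_{k,j}(\bar\zeta_k^j)^2=v+o_p(r^2).$$

The stopped $\bar\zeta_k^j$ are bounded by $4a/m=o(r)$. We use the martingale central limit theorem [12, Sec. 3.2]: if the differences are bounded by constants tending to 0, and their sum of squares converges in probability to a constant, then their sum is asymptotically centered normal with that variance. Hence $\bar U_T/r\xrightarrow{\rm dist}N(0,u^\top\Omega u)$ along the subsequence.

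(c) *Family sums.* Let $s_k^j$ be the sum of the differences preceding $\zeta_k^j$. Then

$$\|U_T\|^2=\sum_{k,j}\|\zeta_k^j\|^2+2\sum_{k,j}\langle s_k^j,\zeta_k^j\rangle .$$

The terms of the last sum are martingale differences, and they vanish for $k=1$. For $k\ge2$, before stopping,

$$E_z\big[(\xi_k^j)^21\{A_{k-1}^j=i\}\mid\mathcal F_{k-1}\big]\le\frac{2a}m\cdot\frac{Y_{k-1}^i}m\le\frac{2ay}{m^2}.$$

Each term thus has conditional variance at most $2ay\|s_k^j\|^2/m^2$. The stopped sum has variance at most $4v\beta y=96v\beta^2\ell=o(r^4)$. Consequently, $\|U_T\|^2=v+o_p(r^2)$.

By polarization and the Cramér–Wold device,

$$C\sum_i\Gamma_T^i(\phi)\Gamma_T^i(\phi)^\top C-CVC\xrightarrow{p}0,\qquad C\,\Gamma_T(\phi)\xrightarrow{\rm dist}N(0,\Omega). \tag{15}$$

(d) *Removing the truncation.* We have $|\mu-\mu'|\le\pi_T(G^c)=o(r)$, and (7) gives $\Gamma_T(G^c)=o_p(r)$. Therefore both $C(\hat f-\mu')$ and $C(\hat f-\mu)$ equal $C\Gamma_T(\phi)+o_p(1)$. Also,

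$$L_TS^i=\Gamma_T^i(\phi)+\Gamma_T^i\big(1_{G^c}(f-\mu')\big)-L_TW_T^i(\hat f-\mu').$$

After multiplication by $C$, the last two terms have squared norms whose sums over $i$ are $o_p(1)$. For the last term, this uses the bound

$$\sum_i(W_T^i)^2\le\max_iW_T^i\le\big(y+\Gamma_T(G^c)\big)/L_T,$$

which holds with probability tending to 1. The first two claims now follow from (3) and (15). The claim for $Q_m$ follows because $C(\hat\Sigma/m+r^2I)C\xrightarrow{p}I$. ∎

### D. Proof of Theorem 2

Now take $a=n/(T\ell^2)$, so that $\beta=\epsilon/\ell^2$. The set $G_t=\{\max_{k\le t}h_{k,t}\le a\}$ is $a$-light. Put

$$\rho_t=E\pi_t(G_t^c)=E\Gamma_t(G_t^c).$$

Condition (6) says that $b\sum_t\rho_t\to0$. By Lemma 3, all $L_t$ lie in $[1/2,2]$ with probability tending to 1. Hence

$$P(\text{alarm})\le o(1)+2b\sum_tE[L_{t-1}\omega_t;\mathcal E_t].$$

Let $\Xi$ be the sum of $L_tw_t^j$ over $n$ uniformly sampled indices. By (8),

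$$E[L_{t-1}\omega_t;\mathcal E_t]\le E\Big[\sum_i\Gamma_t^i(1)1\{\Gamma_t^i(1)>\epsilon/8\};\mathcal E_t\Big]+E[L_t;\ \Xi<\epsilon/8,\ \mathcal E_t].$$

For the first term, use $x1\{x>\epsilon/8\}\le2(x-\epsilon/16)^+$ and $x^+\le8\beta e^{x/(8\beta)}$. After separating the mass of $G_t^c$, Lemma 1(b) bounds this term by

$$2\rho_t+32m\beta e^{-\ell^2/128}.$$

For the second term, we distinguish two cases.

*Case 1: $\Gamma_t(G_t)\ge1/4$.* Given the run, the contributions of paths in $G_t$ to $\Xi$ are independent and lie in $[0,2a/m]$. Their total mean is at least $\epsilon/4$. By Chernoff's bound, $\Xi<\epsilon/8$ has conditional probability at most $e^{-n/(64a)}\le e^{-\ell^2/64}$. Since $EL_t=1$, this also bounds the contribution of the case.

*Case 2: $\Gamma_t(G_t)<1/4$.* Here $L_t\le1+\Gamma_t(G_t^c)$. By Lemma 1(b), this case occurs together with $\mathcal E_t$ with probability at most

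$$P(\pi_t(G_t)<1/2)+e^{-1/(512\beta)}\le2\rho_t+e^{-\ell^2/512}.$$

Its contribution is at most $3\rho_t+e^{-\ell^2/512}$.

Since $bT\le2m$, we obtain

$$P(\text{alarm})\le10b\sum_t\rho_t+o(1)\to0 .$$

Finally, take $n=\lfloor\sqrt m/(T\ell^2)\rfloor$. For large $m$, we have $b=O(\sqrt m\,\ell^2)$, $a\ge\sqrt m/(2T^2\ell^4)$ and $mr^2\le\ell^{-2}$. By Markov's inequality, the left side of (6) is

$$O\big(bT^2a^{-1-\tau}\big)=O\big(m^{-\tau/2}\,T^{4+2\tau}\,\ell^{6+4\tau}\big).$$

This tends to 0 when $\kappa<\tau/(8+4\tau)$. ∎
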